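\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Loc}{\mathrm{Local}}
\newcommand{\M}{\mathsf M}
\newcommand{\Tl}{\mathsf T}
\newcommand{\ple}{\preccurlyeq}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Plain Local Steps Help in Nonsmooth Convex\\ Federated Optimization When Clients Return}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In FedAvg and its server-side variants, clients run plain subgradient steps on their own objectives. For heterogeneous Lipschitz convex clients, the known error of such methods after $T$ rounds is of order $1/\sqrt T$, regardless of the number $K$ of local steps. We show that a better server can remove this barrier. Our server knows the problem constants, chooses each client's starting point, and receives the individual displacements. If a uniformly random fraction $p$ of the clients participates in each round and the noise level is at most the Lipschitz constant, its error is $O(1/\sqrt{KT}+(pT)^{-c}/\sqrt T)$ with $c=1/7000$. Plain local steps therefore attain the optimal rate $1/\sqrt{KT}$ after a polynomial, but impractically long, burn-in. We also show that clients must return for this to be possible. If the population is so large that repeated visits are unlikely, then in high dimension no randomized server with bounded queries improves on $1/\sqrt T$ by more than logarithmic factors, for any $K$ and any cohort size.
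\end{abstract}

\section{Introduction}
In federated learning (FL), a server coordinates $m$ clients to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=\frac1m\sum_{i=1}^mF_i(x),
\end{equation}
where only client $i$ has access to $F_i$. In the standard design, a participating client receives a point, takes $K$ (stochastic) subgradient steps on $F_i$, and reports its displacement. We call these steps \emph{plain}: they use no proximal term, gradient correction, or stored state. FedAvg~\cite{fedavg}, FedOpt~\cite{fedopt}, and the AdaFed method of Wang, Dadras, and Yurtsever~\cite{adafed} all have this form.

AdaFed adapts to smooth and nonsmooth objectives without tuning. For Lipschitz convex clients, its error is $\widetilde O(1/\sqrt T+\sigma/\sqrt{mKT})$, where $\sigma$ is the noise level. The local steps thus reduce the noise, but the leading term is the same as for $K=1$. Methods that add proximal and linear terms to the local objectives do better, reaching $O(1/T+1/\sqrt{KT})$~\cite{lan,scaman}.

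It is unclear whether these modifications are needed. A proximal step is a gradient step on a smooth convex function, so the server can accelerate it. A plain displacement need not be the gradient of any function~\cite{charles}. Existing lower bounds do not settle the matter, since they either fix the server update or also apply to proximal methods. This leads to our question:

\emph{Can any server turn plain local steps into a faster rate for heterogeneous nonsmooth convex objectives?}

\subsection{Our contributions}
The answer depends on how often a client participates. Let $S$ uniformly random clients participate in each round, and put $p=S/m$.
\begin{itemize}
\item \textbf{Algorithm.} We construct a smoothing of a convex function from a tree of nested Moreau envelopes. At most leaves of the tree, plain steps can substitute for a proximal step. The server locates the leaves from displacements alone and starts the clients near them.
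\item \textbf{Optimal dependence on local steps.} For Lipschitz convex clients, with known constants and noise at most the Lipschitz constant, the error is $O(1/\sqrt{KT}+(pT)^{-1/7000}/\sqrt T)$ (Theorem~\ref{thm:upper}). No similarity between clients is assumed. Once $pT\ge K^{3500}$, this is the optimal dimension-free rate among all methods with $K$ sequential subgradients per round. To our knowledge, no rate better than $1/\sqrt T$ was known for plain steps on this class.
\item \textbf{A barrier without returning clients.} If $m\ge2(ST)^2$ and the dimension is large, every randomized server with bounded queries has error $\widetilde\Omega(1/\sqrt T)$, for all $K$ and $S$ (Theorem~\ref{thm:lower}). This holds even if the server sees every local iterate, and it extends to all H\"older classes.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Rates for Lipschitz convex clients with exact subgradients.}\label{tab}
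\begin{tabular}{llll}\toprule
Local steps&Participation&Error&Reference\\\midrule
Modified&Full&$O(1/\sqrt{KT}+1/T)$&\cite{lan,scaman}\\
Plain&Full&$\widetilde O(1/\sqrt T)$&\cite{adafed}\\
Plain, individual starts&Full&$O(1/\sqrt{KT}+T^{-1/2-1/7000})$&Theorem~\ref{thm:upper}\\\midrule
Exact proximal&Sampled&$O(1/T+1/\sqrt{ST})$&\cite{graph}\\
Plain, individual starts&Sampled, $m\ge2(ST)^2$&$\widetilde\Omega(1/\sqrt T)$&Theorem~\ref{thm:lower}\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the results. The upper bound establishes what plain steps can achieve in principle. Its exponents are not optimized, and the method is not intended for practical use.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:alg} describes the method, and Section~\ref{sec:conv} states the theorems and outlines their proofs. Complete proofs are in Appendices~\ref{app:pre}--\ref{app:lower}.

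\section{Related Work}\label{sec:related}
\noindent\textbf{Plain local steps.}
Upper and lower bounds for Local SGD on smooth objectives appear in~\cite{wps,limits,patel26}. Under gradient dissimilarity $\zeta$, the smoothness-free heterogeneity term in~\cite{patel26} is of order $\zeta/\sqrt T$ and does not decrease with $K$. Server momentum is analyzed for smooth objectives in~\cite{khaled}. Charles and Rush~\cite{charles} observed that averaged displacements can form a nonconservative field. Our lower bound turns this phenomenon into a limit on all servers in the sampled model.

\medskip\noindent\textbf{Modified local steps and oracle bounds.}
The $1/T$ communication barrier for nonsmooth problems is due to~\cite{arjevani}. Proximal oracles and Moreau smoothing are studied in~\cite{ws,graph}. In high dimension, $KT$ sequential layers of subgradient queries leave error $\Omega(1/\sqrt{KT})$~\cite{nem,graph}. We borrow the maximum-of-coordinates function and the random rotation argument from this literature.

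\medskip\noindent\textbf{Acceleration with errors.}
Oracle errors accumulate under acceleration~\cite{dgn}, which is the obstacle to treating a plain run as an inexact proximal step. Our outer loop follows accelerated variance reduction, in particular the snapshot coupling of Katyusha~\cite{katyusha}. The new ingredient is the smoothing that makes the errors small.

\section{Algorithm Design}\label{sec:alg}
\noindent\textbf{Notation.}
Norms are Euclidean, $\Pi$ is the projection onto the unit ball, and $\avg$ denotes a uniform average. The symbol $\lesssim$ hides absolute constants only.

\medskip\noindent\textbf{Protocol.}
In each round, a uniformly random cohort $\mathcal S\subseteq[m]$ of size $S$ is drawn independently of the past. The server sends each $i\in\mathcal S$ a point $z$ and a number $\mu>0$, both of which may depend on $i$. The client computes
\begin{equation}\label{eq:local}
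z_0=z,\qquad z_{k+1}=z_k-\frac\mu Kg_k,\qquad \Loc_i(z,\mu):=\frac{z-z_K}{\mu},
\end{equation}
where $g_k$ is a stochastic subgradient of $F_i$ at $z_k$, and returns $\Loc_i(z,\mu)$. A \emph{plain method} is any server strategy for this protocol. Full participation is the case $S=m$.

\medskip\noindent\textbf{Algorithm overview.}
We rescale so that the clients are $1$-Lipschitz and a minimizer lies in the unit ball. With $B=1152$, set
\begin{equation}\label{eq:par}
\begin{gathered}
H=\Big\lfloor\frac{\log_2(pT/9)}{3B+21}\Big\rfloor,\quad \theta=2^{-H},\quad \omega^2=\theta+\frac{1+\sigma^2}K,\quad \Lambda=\frac\omega{\sqrt T},\quad \lambda=\theta^{B+1}\Lambda,\quad \mu=\theta\lambda,\\
\tau=\theta^{B+2}\omega^2,\quad \eta=\frac{\Lambda}{8\omega^2},\quad E=\theta^{-B-4},\quad P=\theta^{-2B-6},\quad n=\Big\lfloor\frac T{3E}\Big\rfloor,\quad T_0=\Big\lceil\frac T3\Big\rceil.
\end{gathered}
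\end{equation}
Consider the $B$-ary tree with leaves $\nu\in[B]^H$ and the scales
\[
\Lambda_l=2^{-(B+1)l}\Lambda,\qquad s_{l,j}=2^{-j-1}\Lambda_l .
\]
Thus $s_{l,B}=\Lambda_{l+1}$ and $\Lambda_H=\lambda$. For an array $\mathbf c=(c_\nu)$ of vectors indexed by leaves, let $c_{\nu_{1:l}}$ be its average over the leaves with prefix $\nu_{1:l}$, and define
\[
(\M\mathbf c)_\nu=\sum_{l=1}^Hs_{l-1,\nu_l}\,c_{\nu_{1:l}}.
\]
Algorithm~\ref{alg} keeps one such array per client at the server.

\begin{algorithm}[t]
\caption{Tree-smoothed server for plain local steps}\label{alg}
\begin{algorithmic}
\STATE \textbf{Warm start.} From $u=0$, run $T_0$ rounds of $u\leftarrow\Pi\big(u-T_0^{-1/2}\avg_{i\in\mathcal S}\Loc_i(u,1/T)\big)$.
\STATE Let $x_1$ be the mean of the $T_0$ queried points. If $H<1$, output $x_1$ and stop. Set $v=0$.
\FOR{$e=1,\dots,E$}
\STATE \textbf{Calibration} ($\lceil2PB^H/p\rceil$ rounds). For each client $i$, set $\hat{\mathbf c}_i=0$ and use its successive participations for sweeps $k=0,\dots,P-1$. Sweep $k$ obtains, one leaf per participation,
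\[g_\nu=\Loc_i\big(x_e-(\M\hat{\mathbf c}_i)_\nu,\ \Lambda/P\big),\]
and then sets $\hat{\mathbf c}_i\leftarrow(k\hat{\mathbf c}_i+\mathbf g)/(k+1)$. If the sweeps are not completed, reset $\hat{\mathbf c}_i=0$.
\STATE \textbf{Descent} ($n$ rounds). In each round, draw a uniform leaf $\nu$ and compute
\begin{gather*}
g_i=\Loc_i\big(x_e-(\M\hat{\mathbf c}_i)_\nu+\tau(v-x_e),\ \mu\big)\quad(i\in\mathcal S),\\
\hat g=\avg_{i\in[m],\,\nu'}\hat c_{i,\nu'}+\avg_{i\in\mathcal S}(g_i-\hat c_{i,\nu}),\qquad v\leftarrow\Pi(v-\eta\hat g).
\end{gather*}
\STATE Set $x_{e+1}=x_e+\tau(\bar v-x_e)$, where $\bar v$ is the mean of the $n$ new values of $v$.
\ENDFOR
\STATE \textbf{Output:} $\bar x=\avg_{e\in[E]}x_e$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Motivation for the offsets.}
Even near a global minimizer, a client drifts along its own large subgradient $c$. Its run resembles a proximal step if $F_i$ is almost affine in the direction $-c$. Random shifts along $c$ avoid the kinks on that line, but at a shifted point the client may drift in a new direction, which has kinks of its own. The offsets $(\M\mathbf c)_\nu$ treat these successive directions recursively.

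\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as:f}
Each $F_i:\R^d\to\R$ is convex and $G$-Lipschitz. The function $F$ attains its minimum $F^\star$ at a point $x^\star$ with $\|x^\star\|\le D$.
\end{assumption}
\begin{assumption}\label{as:noise}
Each oracle call uses fresh independent randomness. At a point $z$, its output has mean in $\partial F_i(z)$ and variance at most $\sigma^2$, where $\sigma^2\le KG^2$.
\end{assumption}

\subsection{Main results}
\begin{theorem}[Plain local steps help]\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold. For all $K,T\ge1$ and $1\le S\le m$, Algorithm~\ref{alg}, rescaled by $G$ and $D$, uses at most $T$ rounds and satisfies
\[
\E[F(\bar x)-F^\star]\lesssim\frac{(G+\sigma)D}{\sqrt{KT}}+\frac{GD}{\sqrt T}\,(pT)^{-1/7000}.
\]
\end{theorem}
Here $pT$ is the expected number of times a client participates. If $\sigma\le G$ and $pT\ge K^{3500}$, the error is $O(GD/\sqrt{KT})$, matching the oracle lower bound~\cite{nem,graph}. In that regime, $K$ plain steps save a full factor of $K$ in communication.

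\begin{theorem}[A barrier without returning clients]\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $G,L,D,R>0$, $S,T\ge1$, and $m\ge2(ST)^2$, and let $d$ be sufficiently large in terms of these. Consider any $K$ and any randomized plain method whose starting points and output $\bar x$ have norm at most $R$. Then there are convex, $G$-Lipschitz, $L$-smooth clients, with a common minimizer of norm at most $D$, for which
\[
\E[F(\bar x)-F^\star]\ge\frac1{\log^{c_0}(T+2)}\min\Big\{\frac{GD}{\sqrt T},\frac{LD^2}{T^2}\Big\}.
\]
This holds with exact gradients, even if the server observes all local iterates.
\end{theorem}
Taking $L=GT^{3/2}/D$ gives $\widetilde\Omega(GD/\sqrt T)$. These clients are also $(L_\alpha,\alpha)$-H\"older smooth with $L_\alpha=L^\alpha(2G)^{1-\alpha}$. Hence the error is $\widetilde\Omega(L_\alpha D^{1+\alpha}T^{-(1+3\alpha)/2})$ for every $\alpha\in[0,1]$, the rate of an optimal centralized method with $T$ oracle calls~\cite{nesterov}. Sampling noise does not explain the bound: with $S=T$, proximal local solves achieve $O(GD/T)$~\cite{graph}.

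\subsection{Proof sketch}
For Theorem~\ref{thm:upper}, average the Moreau envelopes of a function over $B$ geometrically decreasing scales. The gradient of the average is the mean $c$ of their gradients $c_1,\dots,c_B$. Monotonicity gives $\ip{c_i}{c_j}\ge\|c_i\|^2$ for $i<j$. Consequently, the increments $\|c_j\|^2-\|c_{j-1}\|^2$ share one budget, namely the deviation of the average from being affine along $-c$. Each increment in turn bounds the corresponding deviation at one child.

The fourth root of the deviation therefore halves, on average, at each level of the tree. At the leaves, a plain run has average error $O(\mu\omega^2)$ rather than $O(\mu)$. Since the tree defines one fixed convex function, the accelerated analysis telescopes and gives $O(\omega/\sqrt T)$.

For Theorem~\ref{thm:lower}, each client holds an extension of $\max_j(x_j-\gamma j)$ to private coordinates, which start near zero on a first visit. One of them acts as a clock. The others record which terms of the maximum have been used, and rotate as the clock advances so that later terms remain inactive. An entire local run then reveals only one new shared coordinate.

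\section{Conclusion}
Plain local steps can give the optimal dependence on $K$ for heterogeneous Lipschitz convex clients, provided the server chooses their starting points and meets them often enough. When clients are unlikely to return, the worst-case gain in high dimension is at most polylogarithmic. The optimal burn-in remains open, as does the range of populations between $ST$ and $(ST)^2$. Unlike AdaFed, our method requires $G$, $D$, and $\sigma$, and its noise term does not improve with $S$. Removing the dependence on known constants is a natural next step.

\begin{thebibliography}{99}\small
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{charles} Z.~Charles and K.~Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.
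\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
\bibitem{khaled} A.~Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.
\bibitem{lan} G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.}, 2020.
\bibitem{fedavg} H.~B.~McMahan et al. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem{nesterov} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{limits} K.~K.~Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. \emph{COLT}, 2024.
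\bibitem{patel26} K.~K.~Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
\bibitem{fedopt} S.~Reddi et al. Adaptive federated optimization. \emph{ICLR}, 2021.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. \emph{NeurIPS}, 2018.
\bibitem{adafed} Z.~Wang, A.~Dadras, and A.~Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716.
\bibitem{wps} B.~Woodworth, K.~K.~Patel, and N.~Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
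\end{thebibliography}

\appendix
\section{Preliminary}\label{app:pre}
In Appendices~\ref{app:pre} and~\ref{app:upper}, $G=D=1$ and $f$ denotes one client objective.

For convex $1$-Lipschitz $\phi$, let $\phi_s(x)=\min_z\{\phi(z)+\|z-x\|^2/(2s)\}$ be its Moreau envelope. We use the following standard facts. The envelope is convex, differentiable, and $1$-Lipschitz, with $\phi-s/2\le\phi_s\le\phi$. It is also convex in $s$. The minimizer is $x-s\nabla\phi_s(x)$, and $\nabla\phi_s(x)$ is a subgradient of $\phi$ there.

For $c\in\partial\phi(y)$, define the \emph{defect}
\begin{equation}\label{eq:defect}
\begin{aligned}
\kappa_s(\phi,y,c)&=\|c\|^2-\frac2s\big(\phi(y)-\phi_s(y)\big)\\
&=\frac2s\min_z\Big\{\phi(z)-\phi(y)-\ip c{z-y}+\frac{\|z-y+sc\|^2}{2s}\Big\}.
\end{aligned}
\end{equation}
It lies in $[0,1]$ and is nondecreasing in $s$. For $c\in\partial f(y)$, define also
\[
\vartheta(y,c)=\|c\|^2-\frac{f(y)-f(y-\lambda c)}\lambda\ge0 .
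\]
Put $\kappa=\kappa_\lambda(f,y,c)$. The minimizer in \eqref{eq:defect} is within $\lambda\sqrt\kappa$ of $y-\lambda c$, and $f-\ip c\cdot$ is $2$-Lipschitz. Hence
\begin{equation}\label{eq:flat}
\vartheta(y,c)\le\kappa/2+2\sqrt\kappa\le3\kappa^{1/4}.
\end{equation}

\subsection{Auxiliary Lemmas}
Consider a run \eqref{eq:local} on $f$ from a fixed point $z$, with any $\mu>0$. Let $u_k\in\partial f(z_k)$ be the conditional mean of $g_k$. Write $g=\avg_{k<K}g_k$ for the returned vector, and $\bar z=\avg_{k<K}z_k$.

\begin{lemma}\label{lem:short}
We have $\E\|g\|^2\le4$ and $\E\|\bar z-z\|^2\le4\mu^2$. Moreover, $f(u)\ge f(z)+\ip{\E g}{u-z}-4\mu$ for all $u$.
\end{lemma}
\begin{proof}
For $k\le K$, we have $(\E\|z_k-z\|^2)^{1/2}\le\mu(k+\sigma\sqrt k)/K\le2\mu$. This gives the first two claims. For the third, average $f(u)\ge f(z)+\ip{u_k}{u-z}-2\|z_k-z\|$ over $k$ and take expectations.
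\end{proof}

\begin{lemma}[A run near a flat point]\label{lem:run}
Let $c\in\partial f(y)$ and $\mu\le\lambda/2$. There is $\beta\ge0$ such that $f(u)\ge f(y)-\beta+\ip{\E g}{u-y}$ for all $u$, and
\[
\E\big[f(\bar z)-f(y)+\ip c{z-\bar z}\big]\le\ip{\E g}{z-y}-\frac\beta2-\frac\mu2\E\|g-c\|^2+\mu\Big(\vartheta(y,c)+\frac{1+\sigma^2}K\Big).
\]
\end{lemma}
\begin{proof}
Let $\beta_k=f(y)-f(z_k)-\ip{u_k}{y-z_k}\ge0$ and $\beta=\E\avg_k\beta_k$. Then $f(u)\ge f(y)-\beta_k+\ip{u_k}{u-y}$, which gives the first claim. Taking $u=y-\lambda c$ gives
\begin{equation}\label{eq:speed}
\ip{u_k}c\ge\|c\|^2-\vartheta(y,c)-\beta_k/\lambda .
\end{equation}
By convexity, $\E[f(\bar z)-f(y)]\le-\beta+\E\avg_k\ip{g_k}{z_k-y}$. Expanding the iterates yields
\[
\avg_k\ip{g_k}{z_k-y}=\ip g{z-y}-\frac\mu2\|g\|^2+\frac\mu{2K^2}\sum_k\|g_k\|^2,
\]
where $\E\|g_k\|^2\le1+\sigma^2$. Next, $z-\bar z=\mu g-\mu\sum_k\frac{k+1}{K^2}g_k$. The weights $(k+1)/K^2$ are at most $1/K$, and their sum lies in $[1/2,1]$. Thus \eqref{eq:speed} gives
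\[
\E\ip c{z-\bar z}\le\mu\ip c{\E g}-\frac\mu2\|c\|^2+\mu\vartheta(y,c)+\frac{\mu\beta}\lambda .
\]
Adding the two estimates proves the claim.
\end{proof}

\section{Returning clients}\label{app:upper}
\begin{lemma}[Splitting reduces the defect]\label{lem:split}
Let $\phi$ be convex and $1$-Lipschitz. Fix $x$ and $s>0$, and put $s_j=2^{-j-1}s$, $c_j=\nabla\phi_{s_j}(x)$, and $y_j=x-s_jc_j$. With $\Phi=\avg_{j\in[B]}\phi_{s_j}$ and $c=\nabla\Phi(x)$,
\[
\avg_{j\in[B]}\kappa_{s_j}(\phi,y_j,c_j)^{1/4}\le\tfrac12\,\kappa_s(\Phi,x,c)^{1/4}.
\]
\end{lemma}
\begin{proof}
Write $\kappa_j$ and $\kappa$ for the defects, and use the definitions of $s_j,c_j,y_j$ also for $j=0$. For $i<j$, the inequality $\ip{c_j-c_i}{y_j-y_i}\ge0$ reads
\begin{equation}\label{eq:mono}
(s_i-s_j)\ip{c_j-c_i}{c_i}\ge s_j\|c_j-c_i\|^2 .
\end{equation}
Put $\Delta_j=c_j-c_{j-1}$ and $\delta_j=\|c_j\|^2-\|c_{j-1}\|^2$. Then $\delta_j\ge3\|\Delta_j\|^2$.

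We first bound $\kappa_j$ from above. Test \eqref{eq:defect} with $z=y_{j-1}$, for which $z-y_j=s_j(2\Delta_j-c_j)$ and $\phi(z)-\phi(y_j)\le\ip{c_{j-1}}{z-y_j}$. This gives
\begin{equation}\label{eq:child}
\kappa_j\le2\ip{\Delta_j}{c_j}=\delta_j+\|\Delta_j\|^2\le\tfrac43\delta_j .
\end{equation}

We next bound $\kappa$ from below. The tangent plane of $\phi$ at $y_0$ gives, for all $z$,
\[
\phi_{s_j}(z)\ge\phi_{s_0}(x)+\tfrac{s_0-s_j}2\|c_0\|^2+\ip{c_0}{z-x}.
\]
Likewise, the tangent plane at $y_k$ gives $\phi_{s_k}(x)\le\phi_{s_{k-1}}(x)+\frac{s_k}2\|c_k\|^2$. Since $s_0-s_j=\sum_{k=1}^js_k$,
\[
\phi_{s_j}(x)+\ip{c_0}{z-x}-\phi_{s_j}(z)\le\sum_{k=1}^j\frac{s_k}2\big(\|c_k\|^2-\|c_0\|^2\big)\le\sum_{i=1}^js_i\delta_i .
\]
Let $\pi_i=(B-i+1)/B$. Averaging over $j$ and taking the envelope shows that $\Phi(x)-\Phi_s(x)\le\frac s2\|c_0\|^2+\sum_i\pi_is_i\delta_i$. Also, by \eqref{eq:mono},
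\[
\|c\|^2\ge\avg_{i,j\in[B]}\|c_{\min(i,j)}\|^2=\|c_0\|^2+\sum_i\pi_i^2\delta_i .
\]
Because $\pi_i\ge1/i\ge2^{1-i}$, these two bounds give
\[
\kappa\ge\sum_i\pi_i(\pi_i-2^{-i})\delta_i\ge\tfrac12\sum_i\pi_i^2\delta_i .
\]
Finally, H\"older's inequality, \eqref{eq:child}, and $\avg_j\pi_j^{-2/3}\le3$ yield
\[
\avg_j\kappa_j^{1/4}\le\big(\avg_j\pi_j^2\kappa_j\big)^{1/4}\,3^{3/4}\le(72\kappa/B)^{1/4}=\tfrac12\kappa^{1/4}.\qedhere
\]
\end{proof}

Assume $H\ge1$. Define $\Phi^{(H)}=f$ and $\Phi^{(l)}=\avg_{j\in[B]}(\Phi^{(l+1)})_{s_{l,j}}$. The \emph{tree smoothing} $\Phi=\Phi^{(0)}$ is convex and satisfies $f-\Lambda\le\Phi\le f$.

Give arrays the inner product $\avg_\nu\ip{c_\nu}{c'_\nu}$. Then
\[
\ip{\mathbf c}{\M\mathbf c'}=\avg_\nu\sum_ls_{l-1,\nu_l}\ip{c_{\nu_{1:l}}}{c'_{\nu_{1:l}}},
\]
so $\M$ is symmetric and $\lambda I\preceq\M\preceq\Lambda I$. Write $\|\mathbf c\|_\M^2=\ip{\mathbf c}{\M\mathbf c}$.

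\begin{lemma}[Tree smoothing]\label{lem:tree}
For each $x$ there is an array $\mathbf c$ such that the points $y_\nu=x-(\M\mathbf c)_\nu$ satisfy
\[
c_\nu\in\partial f(y_\nu),\qquad\|y_\nu-x\|\le\Lambda/2,\qquad\avg_\nu\vartheta(y_\nu,c_\nu)\le3\theta .
\]
Moreover, for any $x'$ and any points $z_\nu$, with $a_\nu=y_\nu+x'-x-z_\nu$,
\begin{equation}\label{eq:model}
\Phi(x')\le\Phi(x)+\avg_\nu\Big[f(z_\nu)-f(y_\nu)+\ip{c_\nu}{a_\nu}+\frac{\|a_\nu\|^2}{2\lambda}\Big].
\end{equation}
\end{lemma}
\begin{proof}
Place $x$ at the root, with the vector $\nabla\Phi(x)$. For a node $\alpha$ of depth $l<H$, set
\[
c_{\alpha j}=\nabla(\Phi^{(l+1)})_{s_{l,j}}(y_\alpha),\qquad y_{\alpha j}=y_\alpha-s_{l,j}c_{\alpha j}.
\]
Then $c_{\alpha j}\in\partial\Phi^{(l+1)}(y_{\alpha j})$. Since $\Phi^{(l)}$ is differentiable, $c_\alpha=\avg_jc_{\alpha j}$. This gives the formula for $y_\nu$, and $\|y_\nu-x\|\le\sum_ls_{l,1}\le\Lambda/2$.

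Apply Lemma~\ref{lem:split} at each node, with $s=\Lambda_l$. As $s_{l,j}\ge\Lambda_{l+1}$ and the defect is monotone in the scale, we obtain $\avg_\nu\kappa_\lambda(f,y_\nu,c_\nu)^{1/4}\le2^{-H}$. The bound on $\vartheta$ follows from \eqref{eq:flat}.

Unrolling the definition, $\Phi(x')$ is the minimum of
\[
\avg_\nu\Big[f(y'_\nu)+\sum_{l=1}^H\frac{\|y'_{\nu_{1:l-1}}-y'_{\nu_{1:l}}\|^2}{2s_{l-1,\nu_l}}\Big]
\]
over all placements $y'$ of the nodes with the root at $x'$. The placement $y$ is optimal for $x'=x$. Translate its internal nodes by $x'-x$ and put the leaves at $z_\nu$. Only the last edges change, from $sc_\nu$ to $sc_\nu+a_\nu$, where $s=s_{H-1,\nu_H}\ge\lambda$. This proves \eqref{eq:model}.
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Condition on $x=x_e$. Let $\mathbf c$ be the array of Lemma~\ref{lem:tree} for one client, and let $\hat{\mathbf c}$ be the result of its calibration. Then
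\[
\E\|\M(\hat{\mathbf c}-\mathbf c)\|^2\le19\mu^2\theta^2,\qquad\E\|\hat{\mathbf c}-\mathbf c\|^2\le19\theta .
\]
\end{lemma}
\begin{proof}
First suppose that the phase is continued until all sweeps finish. Let $\hat{\mathbf c}^k$ be the array before sweep $k$, and put $A_k=k(\hat{\mathbf c}^k-\mathbf c)$, so that $A_{k+1}=A_k+\mathbf g-\mathbf c$. The starting points $z_\nu$ of that sweep satisfy $(\M A_k)_\nu=k(y_\nu-z_\nu)$. Given the earlier sweeps, Lemma~\ref{lem:short} and $c_\nu\in\partial f(y_\nu)$ imply
\[
\ip{\E g_\nu-c_\nu}{y_\nu-z_\nu}\le4\Lambda/P,\qquad\E\|g_\nu-c_\nu\|^2\le9 .
\]
Hence $\E\|A_{k+1}\|_\M^2\le\E\|A_k\|_\M^2+17\Lambda$, and $\E\|\hat{\mathbf c}^P-\mathbf c\|_\M^2\le17\Lambda/P$.

The actual number of participations is binomial with mean at least $2PB^H$. By Chebyshev's inequality, the sweeps are incomplete with probability at most $2/P$. In that case the error is $\|\mathbf c\|_\M^2\le\Lambda$. Thus $\E\|\hat{\mathbf c}-\mathbf c\|_\M^2\le19\Lambda/P$. Both claims follow from $\lambda I\preceq\M\preceq\Lambda I$ and $\Lambda/\sqrt P=\mu\theta$.
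\end{proof}

\subsection{Main Result and Proof}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:short} and the usual projected subgradient estimate give
\[
\E[F(x_1)-F^\star]\le\frac5{2\sqrt{T_0}}+\frac4T\lesssim\frac1{\sqrt T}.
\]
If $H<1$, then $(pT)^{-1/7000}\ge1/2$ and we are done. Assume $H\ge1$. Since $B^H\le\theta^{-11}$, all calibrations together take at most $3\theta^{-3B-21}/p\le T/3$ rounds. In particular $E\le T/3$, so $T/6\le nE\le T/3$. The total number of rounds is at most $T$. From \eqref{eq:par},
\[
\tau\le\tfrac12,\qquad\eta=\frac\mu{8\tau},\qquad\tau\Lambda=\mu\omega^2,\qquad\tau E\ge\frac1\theta .
\]

\emph{One client and one leaf.} Condition on the history before a descent round, and write $x=x_e$. Fix $(i,\nu)$ and drop these indices. Let $(y,c)$ be given by Lemma~\ref{lem:tree} for $f=F_i$, and let $r=(\M(\mathbf c-\hat{\mathbf c}))_\nu$. Consider the run from $z=y+r+\tau(v-x)$, whether or not this pair is sampled. Put $W=\E\|g-c\|^2$.

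For an arbitrary fixed $v'$, let $a=(z-\bar z)+\tau(v'-v)-r$. Lemma~\ref{lem:run} gives
\begin{align*}
\E[f(\bar z)-f(y)+\ip ca]\le{}&\tau\ip{\E g}{v'-x}+\tau\ip{c-\E g}{v'-v}+2\|r\|\\
&-\frac\beta2-\frac\mu2W+\mu(\vartheta+\omega^2).
\end{align*}
The second term on the right is at most $\mu W/4+\tau^2\|v'-v\|^2/\mu$. By Lemma~\ref{lem:short} and $\theta\le1/2$,
\[
\frac{\E\|a\|^2}{2\lambda}\le6\mu\theta+\frac{\tau^2\|v'-v\|^2+\|r\|^2}\mu .
\]
The first claim of Lemma~\ref{lem:run}, at $u=y+x^\star-x$, gives
\[
\ip{\E g}{x^\star-x}\le f(x^\star)-f(x)+\Lambda+\beta .
\]

\emph{Averaging.} Let $\bar\Phi$ be the mean of the clients' tree smoothings, and let $\bar g=\avg_{i,\nu}\E g$. Apply \eqref{eq:model} with $x'=x+\tau(v'-x)$ and $z_\nu=\bar z$, take expectations, and insert the bounds above. The terms in $\beta$ can be dropped because $\tau\le1/2$. For every $v'$, we obtain
\begin{equation}\label{eq:step}
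\begin{aligned}
\bar\Phi(x+\tau(v'-x))\le{}&\bar\Phi(x)-\tau(F(x)-F^\star)+\tau\ip{\bar g}{v'-x^\star}\\
&+\frac{2\tau^2}\mu\|v'-v\|^2-\frac\mu4\avg W+\mathcal E,
\end{aligned}
\end{equation}
where $\mathcal E=\tau\Lambda+\avg[\mu(\vartheta+7\omega^2)+2\|r\|+\|r\|^2/\mu]$.

\emph{The server step.} Given the history, \eqref{eq:step} is a deterministic inequality valid for all $v'$. We may therefore substitute the next iterate $v^+$. The estimator $\hat g$ has mean $\bar g$ and variance $V\le2\avg W+2\avg\|\hat c-c\|^2$. Thus
\[
\E\ip{\bar g-\hat g}{v^+-x^\star}=\E\ip{\bar g-\hat g}{v^+-v}\le\eta V+\frac{\E\|v^+-v\|^2}{4\eta}.
\]
The projection satisfies $2\eta\ip{\hat g}{v^+-x^\star}\le\|v-x^\star\|^2-\|v^+-x^\star\|^2-\|v^+-v\|^2$. Since $\eta=\mu/(8\tau)$, the terms in $\|v^+-v\|^2$ and $\avg W$ cancel when these bounds are inserted into \eqref{eq:step}. By Lemmas~\ref{lem:tree} and~\ref{lem:cal}, the remaining error $\mathcal E+\frac\mu4\avg\|\hat c-c\|^2$ has total expectation $O(\mu\omega^2)=O(\tau\Lambda)$. Hence
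\[
\E\bar\Phi(x+\tau(v^+-x))\le\E\Big[\bar\Phi(x)-\tau(F(x)-F^\star)+\frac\tau{2\eta}\big(\|v-x^\star\|^2-\|v^+-x^\star\|^2\big)\Big]+O(\tau\Lambda).
\]

Average this over the $n$ rounds of an epoch. By convexity, the left side is then at least $\E\bar\Phi(x_{e+1})$. Summing over epochs and using $F-\Lambda\le\bar\Phi\le F$ gives
\[
\E[F(\bar x)-F^\star]\le\frac{\E[F(x_1)-F^\star]+\Lambda}{\tau E}+\frac1{2\eta nE}+O(\Lambda)\lesssim\frac\theta{\sqrt T}+\frac{\omega^2}{\Lambda T}+\Lambda\lesssim\frac\omega{\sqrt T}.
\]
Finally, $\omega\le(1+\sigma)/\sqrt K+\sqrt\theta$ and $\sqrt\theta\lesssim(pT)^{-1/6954}\le(pT)^{-1/7000}$.
\end{proof}

\section{Clients that do not return}\label{app:lower}
Apart from the parameters of Theorem~\ref{thm:lower}, notation in this appendix is local. Let $N=2^n$ with $n$ sufficiently large. The theorem rests on the following function.

\begin{proposition}\label{prop:chain}
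There are a Euclidean space, orthonormal vectors $u_0,\dots,u_N$ in it, a number $\upsilon>0$, and a convex function $f$ whose Lipschitz and smoothness constants are $n^{O(1)}$, with the following properties. Write $V_k=\mathrm{span}\{u_j:j<k\}$.
\begin{enumerate}
\item[(a)] $f$ has a minimizer in $V_{N+1}$ of norm at most $n^{O(1)}N^{3/2}$. If $\dist(\xi,V_N)\le\upsilon$, then $f(\xi)\ge\min f+N$.
\item[(b)] Let $k\le N$ and $\dist(\xi_0,V_k)\le\upsilon$. Let $\xi_{l+1}=\xi_l-\eta\nabla f(\xi_l)$ with any $\eta>0$. Then $\ip{\nabla f(\xi)}{u_j}=0$ for all $j>k$ whenever $\|\xi-\xi_l\|\le\upsilon/2$ for some $l$.
\end{enumerate}
\end{proposition}

We write $X\ple Y$ for $X\le n^{O(1)}Y$. The construction has parameters $\kappa,C,A,C_0,\gamma$. They are chosen in this order, each as a sufficiently large constant power of $n$. Factors hidden by $\ple$ never depend on $C,A,C_0$, or $\gamma$.

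\subsection{A one-sided substitute for the gradient of the maximum}
Consider the dyadic intervals $I=[a,b]\subseteq[0,N]$ of lengths $1,2,\dots,N$. For each one, add the directed cycle $b\to b-1\to\dots\to a\to b$ to a multigraph on $\{0,\dots,N\}$. Let $(Qu)_j=\sum_{j\to j'}(u_j-u_{j'})$ and $(\delta u)_I=u_b-u_a$. Then
\[
\ip v{Qu}=\sum_IS_I,\qquad S_I=\sum_{a<j\le b}(v_j-v_a)(u_j-u_{j-1}).
\]
For unit intervals, $S_I=(\delta v)_I(\delta u)_I$. For an interval with halves $I^-,I^+$, we have $S_I=S_{I^-}+S_{I^+}+(\delta v)_{I^-}(\delta u)_{I^+}$. Also, $\ip u{Qu}$ is half the sum of the squared edge differences. Therefore
\begin{equation}\label{eq:sector}
|\ip v{Qu}|\ple\|\delta u\|\|\delta v\|,\qquad\ip u{Qu}\ge\tfrac12\|\delta u\|^2 .
\end{equation}

The graph is Eulerian and strongly connected. So for each probability vector $p$ there is a unique $w=w(p)$ with $Qw=p-e_0$ and $w_N=0$, and it is affine in $p$. Row $j\ge1$ of this system is
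\[
(n+1)(w_j-w_{j-1})=p_j+\sum_{I=[j,b]}(w_b-w_j).
\]
Downward induction shows that $w$ is nondecreasing. Let $\Tl_j(p)=\sum_{i>j}p_i$. Testing against $\mathbf 1_{>j}$ gives $\Tl_j(p)=\sum_{I:a\le j<b}(w_b-w_j)$, and hence
\begin{equation}\label{eq:tail}
0\le-w_j\le\Tl_j(p)\le-(n+1)w_j .
\end{equation}

\begin{lemma}\label{lem:obst}
Let $x\in\R^{N+1}$ and $M=\max_jx_j$. For each $s>0$ there is a probability vector $p^s$ such that $r^s:=M\mathbf 1+sw(p^s)-x$ is nonnegative and vanishes on the support of $p^s$. The largest index in that support maximizes $x$. Moreover, for all $s,s',j$,
\[
\min\{1,s/s'\}\,\Tl_j(p^s)\le(n+1)\Tl_j(p^{s'}).
\]
\end{lemma}
\begin{proof}
Kakutani's theorem gives $p$ supported on the maximizers of $x-sw(p)$. Let $M'$ be the maximum value. Since $w\le0$, we have $x\le M'\mathbf 1$. At the largest index of the support, $w$ vanishes by \eqref{eq:tail}, so $x$ equals $M'$ there. Thus $M'=M$.

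Let $v=\min\{1,s/s'\}w(p^s)$. Then $Qv\ge-e_0$ and $v\ge(x-M\mathbf 1)/s'$. So $u=v-w(p^{s'})$ satisfies $u\ge0$ on the support of $p^{s'}$ and $Qu\ge0$ off it. A negative minimum of $u$ would propagate along edges to the support. Hence $u\ge0$, and \eqref{eq:tail} completes the proof.
\end{proof}

For probability vectors $q,p$, put
\[
d(q,p)^2=\ip{q-p}{w(q)-w(p)},\qquad\omega(q,p)=\tfrac12\ip{q+p}{w(q)-w(p)}.
\]
Here $d$ is a Euclidean distance by \eqref{eq:sector}, and $d(q,p)\le\|q-p\|_1$ by \eqref{eq:tail}. In the setting of Lemma~\ref{lem:obst}, every $q$ satisfies
\begin{equation}\label{eq:gap}
\ip qx-s\ip q{w(q)}=M-\ip q{r^s}-\tfrac s2d(q,p^s)^2-s\,\omega(q,p^s).
\end{equation}

The last term has no sign, so we encode it in complex vectors. Let $\chi(p)=\frac12\ip w{Qw}+w_0$, where $w=w(p)$. With $w'=w(q)$,
\[
\omega(q,p)=\chi(q)-\chi(p)+\tfrac12\big(\ip{w'}{Qw}-\ip w{Qw'}\big).
\]
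By \eqref{eq:sector}, this equals $\ip{y(q)}{Jy(p)}$, where $y(p)=(1,\chi(p),\delta w(p))$ and $J$ is skew-symmetric with $\|J\|\ple1$. Define
\[
\zeta(p)=\big(p,\ \delta w(p),\ y(p)+\tfrac{\mathrm i}2Jy(p),\ *\big)
\]
in a complex space $\mathcal H$, whose inner product $(\cdot|\cdot)$ is conjugate-linear on the left. The last coordinate is positive and makes $\|\zeta(p)\|=Z$, where $Z\ple1$ is twice the largest norm of the first three slots. By \eqref{eq:sector} and $q-p=Q(w'-w)$,
\begin{equation}\label{eq:label}
\|\zeta(q)-\zeta(p)\|\ple d(q,p),\qquad(\zeta(q)|\zeta(p))=Z^2-\tfrac12\|\zeta(q)-\zeta(p)\|^2+\mathrm i\,\omega(q,p).
\end{equation}
Since $\Tl_j(p)=\ip{\mathbf 1_{>j}}{Qw(p)}$, there are also real vectors $\beta_j$ in the second slot with $(\beta_j|\zeta(p))=\Tl_j(p)$ and $\|\beta_j\|\ple1$.

\subsection{A convex function with prescribed trajectories}
For $t\in[1,N^2]$ and $\ell=0,\dots,2n$, let
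\[
\theta_\ell=\frac{2^\ell}{2^\ell+t},\qquad\Sigma=\sum_\ell2^{-\ell}t\theta_\ell^2\in[2/9,4],\qquad\rho_\ell=\frac{2^{-\ell}t\theta_\ell^2}\Sigma,\qquad s_\ell=\kappa2^\ell .
\]
Then $\sum_\ell\rho_\ell=1$. Let $\dot\varphi=\kappa/(t\Sigma)$ and $\dot z=2-\log t/\log N^2$, with $\varphi(1)=z(1)=0$. Define
\[
b_\ell(t)=\Big(\int_1^t\rho_\ell,\ \ t\theta_\ell e^{-\mathrm i\varphi}\Big)\in\mathbb C^2,\qquad k_\ell(t',t)=(\dot b_\ell(t')|b_\ell(t)).
\]
We have $\rho_\ell\le\frac92\theta_\ell$, $\int_1^t\theta_\ell\ple t\theta_\ell$, and $|t\dot\Sigma|\le\Sigma$. Differentiation therefore gives
\begin{equation}\label{eq:prof}
\|\dot b_\ell\|\ple\theta_\ell,\quad\|\ddot b_\ell\|\ple\frac1t,\quad\im k_\ell(t,t)=\rho_\ell s_\ell=\frac{\kappa t\theta_\ell^2}\Sigma,\quad0\le\re k_\ell(t,t)\ple t\theta_\ell^2 .
\end{equation}
The last quantity does not depend on $\kappa$.

We work in $(\mathbb C^2\otimes\mathcal H)^{2n+1}\times\R^2$, viewed as a real Euclidean space. For $X\in\mathcal H$, let $\iota X$ have $(1,0)\otimes X$ in every block and zeros in the last two coordinates. Identify $\R^{N+1}$ with the real vectors in the first slot of $\mathcal H$, and put $u_j=\iota e_j/\sqrt{2n+1}$.

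Let $\mathbf q=(q_\ell)$ be a family of probability vectors. Call $(\mathbf q,t)$ \emph{admissible} if some $\ell_0$ with $2^{\ell_0}\le t\le2^{\ell_0+1}$ satisfies
\begin{equation}\label{eq:adm}
\theta_\ell(t)\Tl_j(q_\ell)\le(n+1)\Tl_j(q_{\ell_0})\qquad\text{for all }\ell,j .
\end{equation}
The admissible pairs form a compact set. Each defines an affine \emph{main piece}
\begin{gather*}
h_{\mathbf q,t}(\xi)=\ip{g_{\mathbf q,t}}\xi-\sum_\ell\rho_\ell(t)\Big[s_\ell\ip{q_\ell}{w(q_\ell)}+\gamma\sum_jjq_{\ell,j}\Big]+\int_1^t\partial_1\bar k(r,r)\,dr,\\
g_{\mathbf q,t}=\big((\dot b_\ell(t)\otimes\zeta(q_\ell))_\ell,\ C\dot z(t),\ 0\big),\qquad
\bar k(t',t)=C^2\dot z(t')z(t)+Z^2\sum_\ell\re k_\ell(t',t).
\end{gather*}

Let $X$ be a real vector in the first two slots of $\mathcal H$, and define its \emph{scores} $\tilde x_j=(\zeta(e_j)|X)-\gamma j$. Apply Lemma~\ref{lem:obst} to $\tilde x$ and $s_\ell$ to obtain $p_\ell$ and $r_\ell$. Since $\theta_\ell(t)\le\min\{1,2^\ell/t\}$, the pair $(\mathbf p,t)$ is admissible for every $t$. The reference curve
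\[
\Gamma(t)=\iota X-\big((b_\ell(t)\otimes\zeta(p_\ell))_\ell,\ Cz(t),\ 0\big)
\]
satisfies $\dot\Gamma=-g_{\mathbf p,t}$, $\|\dot\Gamma\|\ple C$, and $\|\ddot\Gamma\|\ple C/t$. Main pieces do not depend on the last coordinate, so we omit it when measuring distances to $\Gamma$.

\begin{lemma}\label{lem:active}
There is $1\le\Lambda\ple1$ with the following property. Suppose that $h_{\mathbf q,t'}$ is a largest main piece at $\Gamma(t)+e$, and put $\Delta g=g_{\mathbf q,t'}-g_{\mathbf p,t}$.
\begin{enumerate}
\item[(i)] We have $\ip{\Delta g}e\ge t\|\Delta g\|^2/\Lambda$.
\item[(ii)] If the margin $\max_j\tilde x_j-\max_{j>k}\tilde x_j$ exceeds $\Lambda\|e\|$, then $\Tl_k(q_\ell)=0$ for all $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Evaluate $\rho_\ell$ and $\theta_\ell$ at $t'$. Put $d_\ell=d(q_\ell,p_\ell)$, $\Delta\zeta_\ell=\zeta(q_\ell)-\zeta(p_\ell)$, and $\epsilon_\ell=k_\ell(t',t)-k_\ell(t',t')$. Note that $|\epsilon_\ell|\ple\theta_\ell|t-t'|$.

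Expand $\mathcal D(\mathbf q)=(h_{\mathbf p,t}-h_{\mathbf q,t'})(\Gamma(t))$ using \eqref{eq:gap} and \eqref{eq:label}. The terms in $\omega$ cancel because $\im k_\ell(t',t')=\rho_\ell s_\ell$. This leaves
\begin{equation}\label{eq:deficit}
\mathcal D(\mathbf q)=\Psi+\sum_\ell\Big[\rho_\ell\ip{q_\ell}{r_\ell}+\frac{\rho_\ell s_\ell}2d_\ell^2-\frac{\re k_\ell(t',t')}2\|\Delta\zeta_\ell\|^2+\re\big(\epsilon_\ell(\Delta\zeta_\ell|\zeta(p_\ell))\big)\Big],
\end{equation}
where $\Psi=-\int_t^{t'}\!\int_t^r\partial_1\partial_2\bar k(r,r')\,dr'dr$.

Let $\hat t=\max\{t,t'\}$, $v=|t-t'|/\hat t$, and $Y^2=\sum_\ell\theta_\ell^2d_\ell^2\ple1$. For large $C$, \eqref{eq:prof} gives $-\partial_1\partial_2\bar k(r,r')\ge C^2/(2r\log N^2)$, so $\hat tC^2v^2\ple\Psi$. For large $\kappa$, the two quadratic terms in \eqref{eq:deficit} sum to at least $t'Y^2\ge\hat tY^2-\hat tvY^2$. Both $\hat tvY^2$ and the terms in $\epsilon_\ell$ are $\ple\hat tvY$, and are absorbed when $C$ is large. Thus
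\[
\hat t(Cv+Y)^2\ple\mathcal D(\mathbf q)\le\ip{\Delta g}e,\qquad\|\Delta g\|\ple Y+C\min\{1,|\log(t'/t)|\}\ple Y+Cv,
\]
where the upper bound on $\mathcal D$ uses maximality. This proves (i), and also gives $\hat t(Cv+Y)\ple\|e\|$.

For (ii), let $j_0\le k$ maximize $\tilde x$. By Lemma~\ref{lem:obst} and \eqref{eq:tail}, we have $\Tl_k(p_\ell)=0$ and $r_{\ell,j_0}=0$, while $r_{\ell,j}$ is at least the margin for $j>k$. By \eqref{eq:adm}, it suffices to show that $a:=\Tl_k(q_{\ell_0})$ is zero. Suppose that $a>0$. Note that $a=(\beta_k|\Delta\zeta_{\ell_0})\ple Y$.

Put $a_{\ell_0}=a$, and $a_\ell=(n+1)a/\theta_\ell$ for the other $\ell$. Define $\mathbf q'$ by $\Tl_j(q'_\ell)=(\Tl_j(q_\ell)-a_\ell)_+$ for $j\ge j_0$, leaving the other tails unchanged. This moves at most $a_\ell$ mass from the highest indices to $j_0$. It preserves \eqref{eq:adm}, and $\theta_\ell d(q'_\ell,q_\ell)\ple a$.

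Since $\rho_{\ell_0}\ge1/18$, the sum $\sum_\ell\rho_\ell\ip{q_\ell}{r_\ell}$ decreases by at least $a/18$ times the margin. The other terms of \eqref{eq:deficit} change by $\ple t'a(Y+a)+a|t-t'|\ple a\|e\|$. Finally, $|\ip{g_{\mathbf q',t'}-g_{\mathbf q,t'}}e|\ple a\|e\|$. For large $\Lambda$, the piece $h_{\mathbf q',t'}$ is therefore strictly larger at $\Gamma(t)+e$, a contradiction.
\end{proof}

\subsection{Discrete steps}
\begin{proof}[Proof of Proposition~\ref{prop:chain}]
For $x\in\R^{N+1}$, take $X=x$ and let $M$ be the largest score. By the proof of Lemma~\ref{lem:active}, $\mathcal D\ge0$ for every admissible pair, so all main pieces are at most $M$ at $\Gamma(1)$. The vector $\iota x-\Gamma(1)$ has norm $\ple1$, and its last two coordinates vanish. Hence there is $5\le\delta_0\ple1$, independent of $x$, such that all main pieces are at most $M+\delta_0-5$ at $\iota x$.

To handle large steps, add the \emph{initial pieces}
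\[
h_j^0(\xi)=\ip{g_j^0}\xi-\gamma j+\delta_0,\qquad g_j^0=\iota\Big(\frac{e_j}{2n+1}+A\beta_j\Big)+(0,3C,C_0),\qquad0\le j\le N .
\]
Let $h$ be the maximum of all pieces, so that $h(\iota x)=M+\delta_0$. Let $G_0$ be the largest norm of a piece's gradient, and put $\upsilon=1/G_0$. Define $f$ as the Moreau envelope of $\max\{h,-2\gamma N\}$ with parameter $\upsilon/(2G_0)$. It is $G_0$-Lipschitz and $2G_0^2$-smooth.

The proximal point $\xi'$ of $\xi$ satisfies $\|\xi'-\xi\|\le\upsilon/2$ and $f(\xi)\ge h(\xi')$. Moreover, $\nabla f(\xi)\in\alpha\,\partial h(\xi')$ for some $\alpha\in[0,1]$. We have $\alpha=1$ if $h(\xi')>-2\gamma N$, and $\alpha=0$ if $h(\xi')<-2\gamma N$.

\emph{Part (a).} The minimum $-2\gamma N$ is attained at $\iota x$ for $x=-(2\gamma N+\delta_0)\mathbf 1$. If $x_N=0$, then $M\ge-\gamma N$. Thus $f\ge M+\delta_0-2\ge-\gamma N$ within distance $\upsilon$ of $\iota x$.

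\emph{Part (b): setup.} Choose $x$ with $x_j=0$ for $j\ge k$ and $\|\xi_0-\iota x\|\le\upsilon$. Its scores have maximum $M\ge-\gamma N$ and margin at least $\gamma$. Write the iteration as $\xi_{l+1}=\xi_l-\eta_lg_l$, where $0\le\eta_l\le\eta_0=\eta$ and $g_l$ is a subgradient of $h$ within distance $\upsilon$ of $\xi_l$. Let $\tau_l=\sum_{l'<l}\eta_{l'}$.

Let $\xi'$ be any point within $\upsilon$ of $\xi_l$. It suffices to show that, if $h(\xi')\ge-2\gamma N$, every piece active at $\xi'$ uses only indices $j\le k$.

Let $h_j^+$ be the main piece with $t=1$ and all $q_\ell=e_j$, and let $g_j^+$ be its gradient. Then $h_j^0-h_j^+\le\delta_0$ at $\iota x$. The vector $\iota\beta_j$ has nonnegative inner product with every main gradient. For large $C$ and $C_0$, the last two coordinates therefore ensure that
\[
\ip g{g'}\ge C^2/2,\qquad\ip{g_j^0-g_j^+}g\ge1
\]
for all piece gradients $g,g'$. Consequently,
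\begin{equation}\label{eq:fall}
h(\xi')\le M+\delta_0+2-C^2\tau_l/2,
\end{equation}
and no initial piece is active at $\xi'$ once $\tau_l\ge\tau_*:=\delta_0+5$. Let $l_1$ be the first such index, possibly infinite.

\emph{The start of the run.} Suppose first that $\eta\ge\tau_*$, so that $l_1=1$. Near $\xi_0$, only initial pieces with score at least $M-4$ are active, and these have $j\le k$. Write $g_0=\sum_j\pi_jg_j^0$, and use the reference curve of
\[
X=x-\eta\sum_j\pi_j\Big(\frac{e_j}{2n+1}+A\beta_j\Big).
\]
The smallest index in the support of $\pi$ now has score at least $M-4-\eta$. All scores beyond $k$ have fallen by $A\eta$. The margin is therefore at least $(A-1)\eta$. Set $E_0=C\eta$.

Suppose instead that $\eta<\tau_*$. Use $X=x$ and set $E_0=G_0\tau_*$. For $l\le l_1$, the point $\xi'$ is within distance $\ple E_0$ of both $\iota x$ and $\Gamma(1)$. For large $\gamma$, the initial pieces with $j>k$ lie below $h_k^0$ there, and Lemma~\ref{lem:active}(ii) handles the main pieces.

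In both cases $\|\xi_{l_1}-\Gamma(1)\|\ple E_0$. Also $C\bar\eta\le E_0$, where $\bar\eta=\max\{\eta,\tau_*\}$.

\emph{Tracking.} For $l\ge l_1$, put $t_l=\Lambda\bar\eta+\tau_l-\tau_{l_1}$. While $t_l\le N^2$, let $\varepsilon_l=\xi_l-\Gamma(t_l)$ and $\Delta g=g_l-g_{\mathbf p,t_l}$. Lemma~\ref{lem:active}(i) extends to convex combinations of active gradients. Hence $\ip{\Delta g}{\varepsilon_l}\ge t_l\|\Delta g\|^2/\Lambda-\|\Delta g\|$. Since $\eta_l\le t_l/\Lambda$,
\[
\|\varepsilon_l-\eta_l\Delta g\|^2\le\|\varepsilon_l\|^2+\Lambda\eta_l/t_l .
\]
By Taylor's theorem, $\varepsilon_{l+1}$ differs from $\varepsilon_l-\eta_l\Delta g$ by $\ple C\eta_l^2/t_l$. Thus $(1+\|\varepsilon_l\|^2)^{1/2}$ grows by $\ple E_0\eta_l/t_l$ in one step. As $\|\varepsilon_{l_1}\|\ple E_0$ and $\sum_l\eta_l/t_l\le2\log N^2$, we obtain $\|\varepsilon_l\|\ple E_0$. Choosing $A$ large in the first case, and $\gamma$ large in the second, makes Lemma~\ref{lem:active}(ii) applicable.

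\emph{Long runs.} Suppose that $t_l>N^2$. Since $\tau_l\ge\bar\eta$, we have $\tau_l\ge N^2/(\Lambda+1)$. If $h(\xi')\ge-2\gamma N$, then \eqref{eq:fall} gives $M\ge C^2\tau_l/3$ for large $n$. The scores beyond $k$ are nonpositive, so the margin of $X$ is at least $M-4-\eta\ge C^2\tau_l/4$. On the other hand, only main pieces have been used since step $l_1$, so $\|\xi'-\Gamma(1)\|\ple E_0+C\tau_l\ple C\tau_l$. For large $C$, Lemma~\ref{lem:active}(ii) applies with $t=1$.
\end{proof}

\subsection{Main Result and Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $T\le N\lesssim T$ large enough for Proposition~\ref{prop:chain}. We first work in the units of that proposition, with $R$ rescaled accordingly.

Choose linear isometries $U_1,\dots,U_m$ into $\R^d$ that agree on $V_{N+1}$ and map $V_{N+1}^\perp$ to mutually orthogonal subspaces. Rotate them by one Haar-random orthogonal map, and set $F_i(x)=f(U_i^\top x)$. By part (a), the clients have a common minimizer. With probability at least $1-\binom T2S^2/m\ge3/4$, no client is sampled twice. Fix such a sequence of cohorts.

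Consider the following auxiliary process. After the queries of round $t$, reveal the shared vector $U_1u_{t-1}$ and the restrictions to $V_{N+1}^\perp$ of the participants' maps $U_i$. Answer the queries by running gradient descent with the coordinates along $u_j$, $j\ge t$, set to zero in both the arguments and the gradients of $f$. These answers depend only on revealed vectors.

At each query, the unrevealed frame is therefore Haar distributed in the orthogonal complement of the revealed one. Let $d_0$ be the total number of frame vectors. The projection of a query onto the unrevealed frame has expected squared norm at most $R^2d_0/(d-d_0)$. For large $d$, with probability at least $1/2$, these projections have norm at most $\upsilon/2$ for all $ST$ queries and for the output.

On this event, a query $z$ to client $i$ in round $t$ satisfies $\dist(U_i^\top z,V_{t-1})\le\upsilon/2$. Apply part (b) with $k=t-1$. The coordinates along $u_j$, $j\ge t$, stay fixed during the true run. Moreover, $f$ is constant on the segment joining each iterate to its version with those coordinates zeroed. By convexity and differentiability, the gradients at the two endpoints agree. By induction, the true and auxiliary processes coincide.

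At least half of the clients are never sampled. For each of them, $\dist(U_i^\top\bar x,V_N)\le\upsilon$, so $F_i(\bar x)\ge\min f+N$. Every other client has $F_i(\bar x)\ge\min f=F^\star$. The expected error is therefore at least $3N/16$, and the same holds for some fixed rotation.

Finally, let $G_0,L_0=n^{O(1)}$ and $D_0=n^{O(1)}N^{3/2}$ be the constants of the proposition. Replace $F_i(x)$ by $aF_i(D_0x/D)$, where
\[
a=\min\Big\{\frac{GD}{G_0D_0},\frac{LD^2}{L_0D_0^2}\Big\}.
\]
This only rescales the step sizes, and part (b) allows all of them. The new clients are $G$-Lipschitz and $L$-smooth, with a common minimizer of norm at most $D$. The expected error is at least $3aN/16$, which gives the stated bound.
\end{proof}
\end{document}
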